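# Reputational Learning with Many Partners: When Triadic Closure Lowers Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who learn about one another through their links can usually keep only a limited number of partners. In the reputational learning model of Zhang and van der Schaar, with *ex ante* identical agents who have two partners each, triangles are the best arrangement and four-cycles are the worst. We ask what happens when identical agents have $d$ partners each. We show that the ranking is exactly reversed when $d$ is large and the discount rate is small relative to an agent's total rate of learning. This covers every fixed discount rate once $d$ is large enough. Among all $d$-regular networks, welfare per agent is then maximized only by disjoint unions of complete bipartite networks $K_{d,d}$, and minimized only by disjoint unions of cliques $K_{d+1}$. If instead the ratio of discounting to learning is fixed at a sufficiently high level, the two networks exchange places for all large $d$. In both cases the best network remains optimal when agents may have fewer than $d$ partners. The results follow from an explicit formula, in terms of eigenvalues, for the leading welfare difference between any two regular networks of the same large degree.

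## I. Introduction

Relationships take time and attention, and so most networks limit the number of partners an agent can have. A designer who faces such a limit must still decide who is paired with whom. One of the oldest questions about this choice is whether an agent's partners should also be partners of one another, a property known as triadic closure.

As a motivating example, suppose that a regulator oversees many similar banks, each able to deal with $d$ counterparties. The regulator could form clubs of $d+1$ banks in which everybody trades with everybody. It could form two-sided markets with $d$ banks on each side. It could also choose any of a vast number of other networks. Every bank starts with the same expected benefits and reveals information at the same rate in all of these designs. They differ only in how the exclusion of one bank changes what is later learned about the rest.

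Zhang and van der Schaar (2015) introduced a model of this process and treated the case $d=2$. They found that rings of three agents give the highest welfare and rings of four the lowest, and they interpreted this as a reputational reason for triadic closure. These rings are the clique $K_3$ and the complete bipartite network $K_{2,2}$. It is natural to expect that $K_{d+1}$ is best and $K_{d,d}$ worst for every $d$.

We show that the opposite is true for identical agents when the other parameters are fixed and $d$ is large. Two-sided markets are the unique best $d$-regular networks, and clubs are the unique worst (Theorem 2). The comparison is exact, and it covers networks of every size, including those that differ from the extremes in only a few links. Moreover, the advantage of a regular network over the clubs is proportional, up to constant factors, to the share of its two-step paths that fail to close into triangles.

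The intuition is as follows. An agent who will eventually be ostracized can sustain only a finite amount of interaction. Whatever part of it is spent with other such agents yields no expected surplus. In a club all agents are learned about at the same speed, so those who will leave spend much of their time with each other. In a two-sided market, early departures from one side slow the learning about the other side, which then keeps up the scrutiny of the first. One side is screened early, and the other side spends more of its time with the survivors.

This benefit takes time to arrive. If the designer is sufficiently impatient relative to the speed of learning, clubs are best and two-sided markets worst at large degree (Theorem 3). Hence, in contrast with rings, the best network at large degree depends on the discount rate. In an extension we show that in both regimes the designer cannot gain by leaving links unused (Theorem 4).

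The results have three limitations. Our thresholds on the degree are not explicit. We do not identify the optimal network at intermediate levels of patience, although our welfare formula applies there. Finally, the welfare differences are of order at most $1/d$ per agent, and so they are small compared with the level of welfare.

## II. Literature Review

### A. Relation to Economic Networks Literature

The model, the device of rescaling hitting times, and the computation of expected quality conditional on ostracism are all due to Zhang and van der Schaar (2015). Their Proposition 9 and Corollary 4, which rank rings, are the closest earlier results. Their other optimality results concern fully connected, core-periphery and star networks. We know of no earlier ranking of regular networks of degree above two in this model.

Arguments in favor of closure usually rest on enforcement, as in Coleman (1988) and Ali and Miller (2013). There is no moral hazard in our setting, and closure matters only through the timing of learning.

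### B. Relation to Interacting Particle Systems Literature

If the amount of interaction an agent can sustain were exponentially distributed, the dynamics would be the annihilation process studied by Penrose and Sudbury (2005), who solve it on regular trees using equations for joint occupation probabilities. The amplification of a small imbalance between two sides is familiar from the OK Corral model (Kingman and Volkov 2003).

Our welfare formula is a refined mean field approximation in the sense of Gast and Van Houdt (2017). Allmeier and Gast (2022) obtain the first correction for heterogeneous finite-state systems with pairwise interactions of order $1/N$. They also use the device of replicating agents. Keliger and Ráth (2024) extend bounds on the mean field error to sparse networks. An exact ranking requires more than these results provide. We need an expansion to fourth order in $1/d$ that is uniform over regular networks and over time, and whose terms we can compare across networks.

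### C. Relation to Extremal Graph Theory Literature

The same two networks are extremal in several counting problems. Among $d$-regular graphs, $K_{d,d}$ maximizes the normalized number of independent sets (Kahn 2001, Zhao 2010), and $K_{d+1}$ minimizes it (Cutler and Radcliffe 2014). Davies et al. (2018) use stability to turn approximate comparisons into exact ones, and we follow that general strategy. Our bounds on sums over eigenvalues use polynomial interpolation, a classical technique used for instance by Cohn and Kumar (2007).

## III. Model

### A. Overview

There are $N$ agents, initially linked according to a simple graph $G$ in which no degree exceeds $d\ge2$. Their qualities $q_i$ are independent draws from $\mathcal N(\mu,\sigma^2)$. An active link $ij$ gives agent $j$ the flow benefit $q_i\,dt+\tau^{-1/2}dZ_{ij}$ at flow cost $c<\mu$, where the $Z_{ij}$ are independent Brownian motions.

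All of an agent's output is seen by its neighbors, and its *reputation* is the posterior mean of its quality. Agents are myopic. When a reputation falls to $c$, the agent is ostracized and loses all its links permanently. The *ex ante* social welfare at discount rate $\rho>0$ is
$$W(G)=\sum_{(i,j)}\mathbb E\int_0^\infty e^{-\rho t}(q_i-c)\,\mathbf 1\{ij\text{ is active at }t\}\,dt,$$
where the sum is over ordered pairs of neighbors. Two combinations of the parameters will matter:
$$\alpha=\frac{\mu-c}{\sigma},\qquad r=\frac{\rho}{d\tau\sigma^2}.$$
The ratio $r$ compares the designer's impatience with the rate of learning about an agent who has $d$ links.

Unless stated otherwise, the letter $C$ and the constants in $O(\cdot)$ depend only on $\alpha$. In particular, they do not depend on $N$, $G$, $d$, $r$ or time.

### B. Reputation and Exposure

From now on we measure time in units of $1/(d\tau\sigma^2)$. An agent's *exposure* is $\sigma^2$ times the total precision of the signals it has sent. Each active link raises exposure at rate $1/d$.

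As in Zhang and van der Schaar (2015, Section V), we may draw each agent's signal path in advance as a function of its exposure, independently across agents. At exposure $s$ the reputation is $\mu+\sigma B(s/(1+s))$ for a standard Brownian motion $B$. Let $T_i\in(0,\infty]$ be the exposure at which the reputation of $i$ first hits $c$. The $T_i$ are independent, and the reflection principle gives
$$F(s):=\mathbb P(T_i>s)=2\Phi\big(\alpha\sqrt{1+1/s}\big)-1,\qquad p:=F(\infty)=2\Phi(\alpha)-1>0 .$$
We call agent $i$ *permanent* if $T_i=\infty$. We have
$$-F'(s)=\alpha\,\phi\big(\alpha\sqrt{1+1/s}\big)\,s^{-3/2}(1+s)^{-1/2}.$$
Thus $F$ is smooth and strictly decreasing on $[0,\infty)$, and $F''(s)<0$ for small $s>0$. Since $F$ is analytic in $1/s$ near infinity,
$$F(s)-p\le \frac{C}{1+s},\qquad |F^{(k)}(s)|\le \frac{C_k}{(1+s)^{k+1}}\quad(k\ge1).\tag{1}$$

Let $P$ be the adjacency matrix of $G$ divided by $d$. The exposures $A_i(t)$ and the indicators $X_i(t)$ of not yet being ostracized satisfy
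$$A_i(t)=\int_0^t\sum_jP_{ij}X_j(s)\,ds,\qquad X_i(t)=\mathbf 1\{A_i(t)<T_i\}.\tag{2}$$
We let $A_i$ keep running after $i$ leaves, which affects nothing else. Given $(T_i)$, the system has a unique solution, found by following the departures in order. If $\Gamma_i$ is the number of permanent neighbors of $i$ divided by $d$, then $\Gamma_it\le A_i(t)\le t$.

## IV. Network Dynamics

### A. Permanent Agents

An agent's exposure depends on its neighbors, whose exposures depend on the agent in turn. The following lemma removes this circularity. We write $\mathbb E^J$ for the expectation given that all agents in the set $J$ are permanent, and $J+j$ for $J\cup\{j\}$.

**Lemma 1.** *Let $\tilde A$ solve (2) with $T_j$ replaced by $\infty$. Then $X_j(t)=\mathbf 1\{\tilde A_j(t)<T_j\}$. If $j\notin J$ and $Z$ is a bounded function of $(A(t),X(t))$, then*
$$\mathbb E^J[X_j(t)Z]=\mathbb E^{J+j}[F(A_j(t))Z].$$

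*Proof.* The two solutions agree until $\tilde A_j$ reaches $T_j$, at which time $j$ leaves. This proves the first claim, and it shows that the two states coincide on the event $X_j(t)=1$. The modified solution does not depend on $T_j$, so we can integrate over $T_j$. ∎

### B. Dynamics with Many Partners

In a $d$-regular network with $d$ large, every exposure stays near the solution of
$$\dot a=F(a),\qquad a(0)=0.$$
Note that $pt\le a(t)\le t$. We define
$$S(t)=F(a(t)),\qquad f(t)=-F'(a(t)),\qquad g(t)=-F''(a(t)),\qquad u_i=A_i-a .$$
Then $\dot S=-fS$, $\dot f=gS$ and $|u_i|\le t$.

**Lemma 2.** *If $G$ is $d$-regular, then for all $J$, $i$, $t$ and $k\ge1$,*
$$\mathbb E^J|u_i(t)|^k\le C_k\left(\frac{(1+|J|)\,t}{\sqrt d}\right)^k .$$

*Proof.* See appendix. ∎

All regular networks of large degree therefore behave alike to a first approximation. The network matters only through the fluctuations $u_i$.

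## V. Welfare Computation

### A. Welfare per Agent

**Proposition 1.** *We have $W(G)=N\,\frac{\mu-c}{\tau\sigma^2}\,w(G)$, where*
$$w(G)=\int_0^\infty e^{-rt}Q_G(t)\,dt,\qquad Q_G(t)=\frac1N\sum_{i,j}P_{ij}\,\mathbb E^{\{i,j\}}F(A_j(t)).\tag{3}$$

*Proof.* The reputation at a finite hitting time is $c$, so $\mathbb E[q_i-c\mid T_i]=0$ when $T_i<\infty$. Consequently $\mathbb E[q_i-c\mid T_i=\infty]=(\mu-c)/p$. Since $X$ is a function of $(T_k)$,
$$\mathbb E[(q_i-c)X_iX_j]=(\mu-c)\,\mathbb E^{\{i\}}X_j .$$
Now apply Lemma 1 and change the unit of time. ∎

Thus $w$ is welfare per agent, up to a factor that does not depend on the network. It is the average of its values on the components of $G$, weighted by their sizes.

### B. Eigenvalues and Pattern Densities

Let $G$ be $d$-regular, and let $\lambda_1,\dots,\lambda_N\in[-1,1]$ be the eigenvalues of $P$. Let $\nu_G$ be the measure that places mass $d\lambda_i^2/N$ at each $\lambda_i$. It is a probability measure, because $\operatorname{tr}P^2=N/d$.

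For a connected simple graph $H$ with $v(H)$ vertices, let
$$\theta(H,G)=\frac{\hom(H,G)}{N\,d^{\,v(H)-1}},$$
where $\hom(H,G)$ counts the maps from the vertices of $H$ to agents that send edges to links.

This density is a probability. Fix a rooted spanning tree of $H$. Send the root to a uniformly random agent, and send every other vertex to a uniformly random neighbor of its parent's image. Then $\theta(H,G)$ is the probability that the remaining edges of $H$ also land on links.

For the cycle of length $k\ge3$ we denote this density by
$$\kappa_k(G)=\frac dN\operatorname{tr}P^k=\int\lambda^{k-2}\,d\nu_G .$$
In particular, $\kappa_3$ is $1-1/d$ times the clustering coefficient of $G$.

### C. The Welfare Formula

For each $\lambda$, define three functions of time that start from zero and satisfy
$$\dot R=-\lambda fR+1-S,\qquad \dot V=-2\lambda fV+2SR,\qquad \dot m=-fm-fR-\tfrac12gV.\tag{4}$$
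Along an eigenvector with eigenvalue $\lambda$, the function $R$ measures the response of exposures to making an agent permanent, and $V$ measures their variance. The function $m$ is the resulting correction to cumulative welfare. The first two equations give
$$R=\int_0^t(1-S(s))\Big(\frac{S(t)}{S(s)}\Big)^{\lambda}ds,\qquad V=2\iint\limits_{0<s<s'<t}(1-S(s))\,S(s')\Big(\frac{S(t)^2}{S(s)S(s')}\Big)^{\lambda}ds\,ds'.\tag{5}$$
Since $S$ is decreasing, $R$ and $V$ are positive, strictly decreasing and strictly convex in $\lambda$ for $t>0$.

**Lemma 3.** *We have*
$$m(t,\lambda)=-\frac{fV}{2S}+(1-\lambda)\,S(t)\int_0^t\Big(\frac fS\Big)^2V\,ds.\tag{6}$$
*For $|\lambda|\le1$, the function $m$ and its first four derivatives in $\lambda$ are bounded by $C$. In addition, for $1\le k\le4$,*
$$|\partial_\lambda^kV|\le Ct\log(1+t),\qquad |\partial_\lambda\dot m|\le \frac{C\log(2+t)}{(1+t)^2}.$$

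*Proof.* From (4), $\dot S=-fS$ and $\dot f=gS$, we obtain
$$\frac{d}{dt}\frac mS=-\frac{fR}S-\frac{gV}{2S},\qquad \frac d{dt}\frac{fV}{2S^2}=\frac{fR}S+\frac{gV}{2S}+(1-\lambda)\frac{f^2V}{S^2}.\tag{7}$$
Adding these and integrating gives (6).

By (1), $0\le\log(S(s)/S(t))\le C/(1+s)$ for $s\le t$. So (5) gives $V\le Ct^2$, the stated bound on $\partial^k_\lambda V$, and $|\partial_\lambda R|\le C\log(1+t)$. Also $f\le C(1+t)^{-2}$ and $|g|\le C(1+t)^{-3}$. The bounds on $m$ and its derivatives now follow from (6), and the bound on $\partial_\lambda \dot m$ follows from (4). ∎

The next proposition is the main technical step.

**Proposition 2.** *There are functions $\gamma_{k,H}(t)$ that depend only on $\alpha$ and satisfy $\sum_Hv(H)^3|\gamma_{k,H}(t)|\le C/(1+t)$, such that for every $d$-regular $G$ and every $t\ge0$,*
$$Q_G(t)=S(t)+\frac1d\int\dot m(t,\lambda)\,d\nu_G+\sum_{k=2}^4\frac1{d^k}\sum_H\gamma_{k,H}(t)\,\theta(H,G)+O\Big(\frac{d^{-5}}{1+t}+d^{-14}\Big).$$
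*The sums over $H$ run over connected simple graphs.*

*Proof.* See appendix. ∎

We now discount the first correction and define
$$h_r(\lambda)=\int_0^\infty e^{-rt}\dot m(t,\lambda)\,dt=\int_0^\infty re^{-rt}m(t,\lambda)\,dt .$$
By Lemma 3, $h_r$ and its first four derivatives are bounded on $[-1,1]$, uniformly in $r$.

**Theorem 1.** *Let $G$ and $G'$ be $d$-regular, and let $\delta$ satisfy $|\theta(H,G)-\theta(H,G')|\le v(H)^3\delta$ for all connected $H$. (The value $\delta=1$ always qualifies.) Then for every $r>0$,*
$$w(G)-w(G')=\frac1d\left(\int h_r\,d\nu_G-\int h_r\,d\nu_{G'}\right)+O\big((\delta d^{-2}+d^{-5})\log d\big).$$

*Proof.* Apply Proposition 2 to both networks, and integrate the difference against $e^{-rt}$ over $[0,d^9]$. This gives the stated error term. By Lemma 3, extending the integral of the first-order difference to $[0,\infty)$ changes it by $O(d^{-9}\log d)$.

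It remains to compare $Q_G$ and $Q_{G'}$ for $t\ge d^9$. Suppose that neighbors $i$ and $j$ are permanent. Then $d\,\Gamma_j$ is distributed as $1+\mathrm{Bin}(d-1,p)$, so $\bar Q(t):=\mathbb E^{\{i,j\}}F(\Gamma_jt)$ does not depend on the network.

A neighbor $k$ of $j$ has $A_k(t)\ge t/d$, and so it leaves by time $dT_k$. Hence
$$0\le A_j(t)-\Gamma_jt\le\sum_{k\sim j}\min(t,T_k)\,\mathbf 1\{T_k<\infty\}.$$
By (1), the right side has mean at most $Cd\log(1+t)$, and $|F'|\le Cd^2/t^2$ on $[t/d,\infty)$. Therefore
$$0\le \bar Q(t)-Q_G(t)\le Cd^3\,t^{-2}\log(1+t).\tag{8}$$
The same bound holds for $G'$, and its integral over $[d^9,\infty)$ is $O(d^{-6}\log d)$. ∎

Theorem 1 separates the design problem into two parts. The learning environment enters through $h_r$, and the network enters through $\nu_G$. The factor $\delta$ in the error is what will allow us to rank networks that are almost identical.

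## VI. Impact of Patience and Cycles

### A. Impact of Patience

The shape of $h_r$ depends on which of the two terms in (6) dominates. Define
$$h_*(\lambda)=p\,(1-\lambda)\,U(\lambda),\qquad U(\lambda)=\int_0^\infty\Big(\frac fS\Big)^2V(t,\lambda)\,dt .$$

**Proposition 3.**

1. *As $r\to0$, $h_r'\to h_*'$ and $h_r''\to h_*''$ uniformly on $[-1,1]$. There is $\varepsilon>0$ such that $h_r'\le-\varepsilon$ and $h_r''\ge\varepsilon$ on $[-1,1]$ for all sufficiently small $r$.*
2. *For all sufficiently large $r$, $h_r'>0$ and $h_r''<0$ on $[-1,1]$.*

*Proof.* By Lemma 3, the first two $\lambda$-derivatives of $fV/(2S)$ tend to zero uniformly as $t\to\infty$. So those of $m$ converge uniformly to $h_*'$ and $h_*''$. They are bounded, and hence their averages against $re^{-rt}dt$ have the same limits as $r\to0$. By (5), $U>0$, $U'<0$ and $U''>0$. Therefore
$$h_*'=p\big(-U+(1-\lambda)U'\big)<0,\qquad h_*''=p\big(-2U'+(1-\lambda)U''\big)>0,$$
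which proves the first part.

For the second part, choose $t_0>0$ with $g>0$ on $(0,t_0]$. The first equation in (7) gives
$$m=-S(t)\int_0^t\frac{fR+gV/2}{S}\,ds.$$
By (5), both $\partial_\lambda m$ and $-\partial_\lambda^2m$ are positive for $0<t\le t_0$. They are at least some $\varepsilon'>0$ on $[t_0/2,t_0]\times[-1,1]$, and they are at least $-C$ at all times. Thus $h_r'$ and $-h_r''$ are at least
$$\varepsilon'\big(e^{-rt_0/2}-e^{-rt_0}\big)-Ce^{-rt_0},$$
which is positive for large $r$. ∎

The factor $1-\lambda$ in $h_*$ has a direct meaning. The second moments computed in the appendix show that at each fixed time, to leading order,
$$\frac1d\int(1-\lambda)V\,d\nu_G\approx\frac1{2N}\sum_{i,j}P_{ij}\,\mathbb E(A_i-A_j)^2 .$$
A patient designer therefore values *differences in exposure between linked agents*. These differences are almost absent in a clique, and they reinforce themselves in a two-sided market.

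### B. Impact of Cycles

**Corollary 1.** *There are summable constants $\beta_k>0$, depending only on $\alpha$, with the following property. Fix $\mu,\sigma,\tau,c,\rho$ and let $d\to\infty$. Then, uniformly over $d$-regular $G$ and $G'$,*
$$w(G)-w(G')=\frac1d\sum_{k\ge3}(-1)^k\beta_k\big(\kappa_k(G)-\kappa_k(G')\big)+o(1/d).$$

*Proof.* Here $r\to0$, so Proposition 3 allows us to replace $h_r$ by $h_*$ in Theorem 1. By (5), $U(\lambda)=\sum_{k\ge0}U_k(-\lambda)^k$ with all $U_k>0$ and $\sum_kU_k=U(-1)<\infty$. Take $\beta_k=p(U_{k-2}+U_{k-3})$. ∎

In this regime the density of every odd cycle lowers welfare to leading order, and the density of every even cycle raises it. For rings, Zhang and van der Schaar found that odd lengths are the favorable ones.

## VII. Optimal Networks

### A. Distance from the Extremal Networks

For a $d$-regular network, define
$$\delta_B(G)=\kappa_3+(1-\kappa_4),\qquad \delta_K(G)=1-\frac1d-\kappa_3 .$$
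The first quantity counts closed triangles and unclosed squares. The second is the probability that a two-step random walk from a random agent ends at distance exactly two. Both are nonnegative, and both are size-weighted averages over components. They vanish at $K_{d,d}$ and $K_{d+1}$ respectively.

**Lemma 4.** *Let $G$ be $d$-regular and let $H$ be connected. Then*
$$|\theta(H,G)-\theta(H,K_{d,d})|\le v(H)^3\delta_B(G),\qquad|\theta(H,G)-\theta(H,K_{d+1})|\le v(H)^3\delta_K(G).$$
*If $G$ is connected, then $\delta_B(G)\ge d^{-3}$ unless $G=K_{d,d}$, and $\delta_K(G)\ge d^{-2}$ unless $G=K_{d+1}$.*

*Proof.* See appendix. ∎

### B. Patient Designers

**Theorem 2.** *There are $r_0>0$, $d_0$ and $C$, depending only on $\alpha$, such that the following holds whenever $d\ge d_0$ and $0<r\le r_0$. Every $d$-regular network $G$ satisfies*
$$\frac{\delta_B(G)}{Cd}\le w(K_{d,d})-w(G)\le\frac{C\delta_B(G)}d,\qquad \frac{\delta_K(G)}{Cd}\le w(G)-w(K_{d+1})\le\frac{C\delta_K(G)}d .$$
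*In particular,*
$$w(K_{d+1})\le w(G)\le w(K_{d,d}).$$
*Equality holds on the left only for disjoint unions of copies of $K_{d+1}$, and on the right only for disjoint unions of copies of $K_{d,d}$.*

*Proof.* By averaging over components, we may assume that $G$ is connected and differs from the network with which it is being compared. Choose $r_0$ by Proposition 3, so that $h=h_r$ satisfies $-C\le h'\le-\varepsilon$ and $\varepsilon\le h''\le C$.

We first compare $G$ with $K_{d,d}$, whose measure $\nu$ has mass $1/2$ at each of $\pm1$. Linear interpolation at these two points gives
$$h(\lambda)=\frac{h(1)+h(-1)}2+\lambda h'(\xi)-\frac12(1-\lambda^2)\,h''(\xi_\lambda),$$
where $\xi,\xi_\lambda\in[-1,1]$ and $\xi$ does not depend on $\lambda$. Hence
$$\int h\,d\nu_{K_{d,d}}-\int h\,d\nu_G=-h'(\xi)\,\kappa_3+\frac12\int(1-\lambda^2)\,h''(\xi_\lambda)\,d\nu_G .$$
Since $\int(1-\lambda^2)\,d\nu_G=1-\kappa_4$, this lies between $\varepsilon\delta_B/2$ and $C\delta_B$. By Lemma 4, Theorem 1 applies with $\delta=\delta_B\ge d^{-3}$. Its error term is then $O(\delta_Bd^{-2}\log d)$, and the first pair of inequalities follows for large $d$.

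Next we compare $G$ with $K_{d+1}$, for which the eigenvalues of $P$ are $1$ and $-1/d$. Let $\psi(\lambda)=\lambda^2h(\lambda)$, so that $\int h\,d\nu_G=\frac dN\sum_i\psi(\lambda_i)$. Let $\pi$ be the polynomial of degree at most two that matches $\psi$ at $1$ and matches $\psi$ and $\psi'$ at $-1/d$. In the notation of divided differences,
$$\psi(\lambda)-\pi(\lambda)=(\lambda-1)\Big(\lambda+\frac1d\Big)^2\,\psi\Big[-\frac1d,-\frac1d,1,\lambda\Big].$$
Because $\psi^{(4)}$ is bounded, the last factor differs by $O(1/d)$ from $\psi[0,0,1,\lambda]=h[1,\lambda]$, which is a value of $h'$. For large $d$ this factor therefore lies in $[-C,-\varepsilon/2]$.

In every $d$-regular network, the averages of $1$, $\lambda_i$ and $\lambda_i^2$ are $1$, $0$ and $1/d$. So the average of $\pi(\lambda_i)$ is the same for $G$ and $K_{d+1}$. Also $\psi=\pi$ at the eigenvalues of $K_{d+1}$. It follows that $\int h\,d\nu_G-\int h\,d\nu_{K_{d+1}}$ lies between $\varepsilon/2$ and $C$ times
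$$\frac dN\sum_i(1-\lambda_i)\Big(\lambda_i+\frac1d\Big)^2=1-\frac1d-\kappa_3=\delta_K .$$
Theorem 1 with $\delta=\delta_K\ge d^{-2}$ now gives the second pair of inequalities. The equality cases follow from Lemma 4. ∎

The condition on the designer is $\rho\le r_0\,d\tau\sigma^2$, which holds for any fixed discount rate once $d$ is large. Under the conditions of the theorem, and when $2d$ divides the number of banks, the regulator in our example should organize them into separate two-sided markets. Any other regular network does strictly worse, and closed clubs do worst of all.

### C. Impatient Designers

**Theorem 3.** *There is $r_1$, depending only on $\alpha$, such that for every $r\ge r_1$ and all $d\ge d_1(\alpha,r)$, every $d$-regular network $G$ satisfies*
$$w(K_{d,d})\le w(G)\le w(K_{d+1}).$$
*Each equality holds only for disjoint unions of copies of the corresponding network.*

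*Proof.* By the second part of Proposition 3, the function $h=-h_r$ satisfies the bounds used in the proof of Theorem 2, with $\varepsilon$ now depending on $r$. Apply that proof to $-w$. ∎

An impatient designer cares mostly about the period in which ostracism is still rare. During that period the agents at risk are those whose exposure is unusually high. A clique damps such deviations, while a two-sided market amplifies them.

## VIII. Extensions

So far every agent has had exactly $d$ partners. Links speed up ostracism, so the designer might prefer to leave some of them unused. The next theorem rules this out in both regimes. Recall that $P$, $r$ and $w$ are defined using the limit $d$, even when $G$ is not regular.

**Theorem 4.** *The thresholds in Theorems 2 and 3 can be chosen so that the following holds among all networks with maximum degree at most $d$.*

1. *If $r\le r_0$ and $d\ge d_0$, welfare per agent is maximized exactly by the disjoint unions of copies of $K_{d,d}$.*
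2. *If $r\ge r_1$ and $d\ge d_1(\alpha,r)$, welfare per agent is maximized exactly by the disjoint unions of copies of $K_{d+1}$.*

*Proof.* See appendix. ∎

This solves the designer's problem under a limit on the number of partners, in the two regimes, whenever the population can be divided into the required blocks.

## IX. Conclusion

This paper asked whether the reputational case for triadic closure survives when identical agents have many partners. At a fixed discount rate it does not. Cliques become the worst regular networks and complete bipartite networks the best, because a patient designer gains when linked agents are learned about at different speeds. The ranking of these two networks found for rings returns when discounting is sufficiently fast relative to learning.

Two questions remain open. The first is the smallest degree at which the reversal can occur. The second is the optimal network for intermediate values of $r$. Theorem 1 reduces the latter, to leading order among regular networks, to maximizing $\int h_r\,d\nu_G$, and a third architecture may be optimal there.

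## Appendix

### Proof of Lemma 2

Fix $t$ and let $Y_j=X_j/F(A_j)\in[0,1/p]$. Lemma 1 gives $\mathbb E^J[Y_jZ]=\mathbb E^{J+j}Z$ for $j\notin J$. Hence $\mathbb E^J\prod_{j\in I}Y_j=1$ for every set $I$ disjoint from $J$. It follows that $\mathbb E^J\prod_{j\in I}(Y_j-1)=0$ when such an $I$ is nonempty.

We now use the argument of Azuma (1967). By convexity, $e^{xy}\le\cosh(x/p)+py\sinh(x/p)$ for $|y|\le1/p$. Multiplying over the neighbors of $i$ outside $J$ and taking expectations gives
$$\mathbb E^J\exp\Big(x\sum_{j\sim i,\ j\notin J}(Y_j-1)\Big)\le e^{dx^2/(2p^2)}\qquad\text{for all real }x.$$
Thus $\sum_{j\notin J}P_{ij}(Y_j-1)$ has $L^k$ norm at most $C_k/\sqrt d$ under $\mathbb E^J$.

By (2),
$$\dot u_i=\sum_{j\in J}P_{ij}(1-S)+S\sum_{j\notin J}P_{ij}(Y_j-1)+\sum_{j\notin J}P_{ij}Y_j\big(F(A_j)-S\big).$$
The first sum is at most $|J|/d$. If $\Gamma_j\ge p/2$, then (1) gives $|F(A_j)-S|\le C|u_j|/(1+t)^2$. By the Chernoff bound, $\Gamma_j<p/2$ has probability at most $e^{-pd/8}$. So $z(t)=\max_i\|u_i(t)\|_k$ satisfies
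$$z(t)\le\frac{C_k(1+|J|)\,t}{\sqrt d}+C\int_0^t\frac{z(s)}{(1+s)^2}\,ds .$$
The kernel is integrable on $[0,\infty)$, and Gronwall's inequality completes the proof. ∎

### Proof of Proposition 2

We first show that an expansion in pattern densities exists, and then we identify its leading terms. Both parts use the following consequence of (2) and Lemma 1. For any polynomial $Z$ in $u(t)$,
$$\mathbb E^J[\dot u_iZ]=\sum_{j\notin J}P_{ij}\,\mathbb E^{J+j}[F(A_j)Z]+\sum_{j\in J}P_{ij}\,\mathbb E^JZ-S\,\mathbb E^JZ.\tag{9}$$

**Step 1: Taylor expansion.** Put $L=28$ and $F_k(t)=F^{(k)}(a(t))/k!$. Then $F_0=S$, and $|F_k|\le C(1+t)^{-k-1}$ for $1\le k\le L$. We claim that
$$F(A_j)=\sum_{k<L}F_k\,u_j^k+O\big(|u_j|^L(1+t)^{-L}\big).\tag{10}$$
If $t\le1$ or $A_j\ge pt/2$, this follows from Taylor's theorem and (1). Otherwise $|u_j|/(1+t)\ge p/4$, while $F(A_j)$ and all terms of the sum are bounded. So (10) holds in that case too.

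**Step 2: Diagrams.** A *diagram* $D$ is a connected loopless multigraph $H$ on the vertices $1,\dots,v$, with $\ell_y\ge0$ marks on each vertex $y$. Let $\ell=\sum_y\ell_y$. Let $\chi=e(H)-v+1$, where $e(H)$ counts edges with multiplicity. Define
$$M_D(t)=\frac1N\sum_{x_1,\dots,x_v\text{ distinct}}\ \prod_{yz\in H}P_{x_yx_z}\ \ \mathbb E^{\{x_1,\dots,x_v\}}\prod_yu_{x_y}(t)^{\ell_y}.$$
If $\ell=0$, this is a constant, which we call $I(H)$. If $\ell\ge1$, then $M_D(0)=0$.

Summing along a spanning tree shows that the weights $\frac1N\prod P_{x_yx_z}$ total at most $d^{-\chi}$. Using $|u_i|\le t$, Hölder's inequality and Lemma 2, we get
$$|M_D|\le t^\ell d^{-\chi},\qquad\text{and}\qquad|M_D|\le Cv^Lt^\ell d^{-L/2}\ \text{ if }\ell\ge L.\tag{11}$$

Call $D$ *admissible* if $\ell<L$ and $\chi<L$. For an admissible $D$ with $\ell\ge1$, differentiate $M_D$ using (9) and (10). Apart from the Taylor remainder, the result is a sum of terms $M_{D'}$, each multiplied by a coefficient. Each $D'$ arises from a *move*, which removes one mark from some vertex $y$ and then does one of the following:

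- (a) It attaches to $y$ a new vertex carrying $k$ marks, where $0\le k<L$. The coefficient is $F_k$.
- (b) It adds an edge from $y$ to another existing vertex. The coefficient is $1$.
- (c) It does nothing further. The coefficient is $-S$.

By Lemma 2 and (11), the Taylor remainder and the moves to inadmissible diagrams together contribute
$$O\big(v^L(1+t)^{\ell-1}d^{-L/2}\big)\tag{12}$$
to $\dot M_D$. We treat these as an error term and keep the other moves.

**Step 3: Iteration.** For $1\le k<L$, let $D_k$ be a single edge with $k$ marks at one end. Starting from $D_k$, we integrate the equations of Step 2 and substitute them into each other repeatedly, stopping whenever a diagram has no marks.

To control this series, divide each $M_D$ by $(1+t)^\ell$. Call a move *damped* if it is of type (a) and the new vertex carries at least one mark. In absolute value, a move from $\ell$ marks to $\ell'$ marks acts on a nonnegative nondecreasing function $\varphi$ by
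$$(1+t)^{-\ell}\int_0^t|\text{coefficient}|\,(1+s)^{\ell'}\varphi(s)\,ds\le\begin{cases}C\displaystyle\int_0^t\frac{\varphi(s)}{(1+s)^2}\,ds&\text{if the move is damped,}\\[2mm] \varphi(t)&\text{otherwise.}\end{cases}$$
Hence the iterated integral of a sequence with $n$ damped moves is at most $C^n/n!$, uniformly in $t$. We call this iterated integral the weight of the sequence.

A damped move raises $\ell$ by at most $L-2$, and every other move lowers it by one. So a sequence of $b$ moves contains at least $\lfloor b/L\rfloor$ damped moves. Its diagrams have at most $b+2$ vertices. It contains fewer than $L$ moves of type (b), since each of these raises $\chi$. There are therefore at most $(L(L+2))^b(b+2)^L$ sequences of length $b$, and their total weight is at most
$$\frac{C^{\,b+1}}{\lfloor b/L\rfloor!}.$$

This bound is summable against any power of $b$. So the unexpanded part of the series tends to zero by (11), and the errors (12) add up to $O(d^{-L/2})$ in the normalized quantity $M_{D_k}/(1+t)^k$. The iterated integrals depend only on $F$ and $t$.

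By (3), (10) and Lemma 2, $Q_G=S+\sum_{k=1}^{L-1}F_kM_{D_k}+O(d^{-14})$. Since $|F_k|(1+t)^k\le C/(1+t)$, we conclude that
$$Q_G=S+\sum_H\gamma_H(t)\,I(H)+O(d^{-14}),\qquad\sum_Hv(H)^{25}|\gamma_H(t)|\le\frac C{1+t}.\tag{13}$$
Here $H$ ranges over connected multigraphs, and $\gamma_H$ depends on neither $G$ nor $d$.

**Step 4: Removing distinctness.** For a set $\Pi$ of pairs of vertices of $H$, let $H/\Pi$ be obtained by identifying each pair while keeping all edges. The total weight of the tuples $x$ with $x_y=x_z$ for all $yz\in\Pi$ is $d^{-\chi(H/\Pi)}\theta(H/\Pi,G)$. Here $\theta$ is zero if there is a loop, and otherwise it is the density of the underlying simple graph.

Any eleven distinct pairs reduce the number of vertices by at least five, because a graph whose spanning forest has at most four edges has at most ten edges. The Bonferroni inequalities therefore give
$$I(H)=\sum_{|\Pi|\le10}(-1)^{|\Pi|}\,d^{-\chi(H/\Pi)}\,\theta(H/\Pi,G)+O\big(v(H)^{22}d^{-5}\big).$$
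The sum has $O(v(H)^{20})$ terms. Substitute it into (13), and absorb the terms with $\chi\ge5$ into the error. This gives
$$Q_G=S+\sum_{k=0}^4d^{-k}B_k(t,G)+O\Big(\frac{d^{-5}}{1+t}+d^{-14}\Big),\qquad B_k(t,G)=\sum_H\gamma_{k,H}(t)\,\theta(H,G),\tag{14}$$
with coefficients that satisfy the bound in the proposition.

**Step 5: The first-order term.** In this step $t$ lies in a fixed bounded interval, on which the constants may depend. Let $\mathsf m_i^J=\mathbb E^Ju_i$ and $\mathsf v^J_{ik}=\mathbb E^Ju_iu_k$. For $n\ge1$ and $|J|\le n$, equation (9), Taylor's theorem and Lemma 2 give
$$\dot{\mathsf m}_i^J=\sum_{j\notin J}P_{ij}\Big(-f\,\mathsf m_j^{J+j}-\frac g2\,\mathsf v_{jj}^{J+j}\Big)+(1-S)\sum_{j\in J}P_{ij}+O(n^3d^{-3/2}),$$
$$\dot{\mathsf v}_{ik}^J=\sum_{j\notin J}P_{ij}\Big(S\,(\mathsf m_k^{J+j}-\mathsf m_k^J)-f\,\mathsf v_{jk}^{J+j}\Big)+(i\leftrightarrow k)+O(n^3d^{-3/2}).$$

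Define the symmetric matrices $\mathsf R=P\,R(t,P)$ and $\mathsf V=P^2V(t,P)$. By (4),
$$\dot{\mathsf R}=-fP\mathsf R+(1-S)P,\qquad\dot{\mathsf V}=2SP\mathsf R-2fP\mathsf V .$$
Define the vector $\mathsf b$ by $\mathsf b(0)=0$ and
$$\dot{\mathsf b}_i=\sum_jP_{ij}\Big(-f\,(\mathsf b_j+\mathsf R_{jj})-\frac g2\,\mathsf V_{jj}\Big).$$
The functions $R$ and $V$ are entire in $\lambda$, and every positive power of $P$ has entries at most $1/d$. So all entries of $\mathsf R$, $\mathsf V$ and $\mathsf b$ are $O(1/d)$.

Substitute $\mathsf b_i+\sum_{l\in J}\mathsf R_{il}$ for $\mathsf m_i^J$, and $\mathsf V_{ik}$ for $\mathsf v_{ik}^J$, in the two moment equations. They would hold without error if the sums over $j\notin J$ ran over all $j$, and so they hold with error $O(n^2d^{-2})$. Let $e_n(t)$ be the largest absolute difference between the true and the substituted values, over all $i$, $k$ and $|J|\le n$. Then
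$$e_n(t)\le Cn^3d^{-3/2}+C\int_0^te_{n+1}(s)\,ds .$$
For a given network the $e_n$ are bounded uniformly in $n$. Iterating therefore gives
$$e_2(t)\le Cd^{-3/2}\sum_{k\ge0}\frac{(k+2)^3(Ct)^k}{k!}=O(d^{-3/2}).$$

Put $\bar m=\frac1N\sum_i(\mathsf b_i+\mathsf R_{ii})$. Expanding $F$ to second order in (3), we find
$$Q_G=S+\Big[-f\bar m-\frac fN\operatorname{tr}(P\mathsf R)-\frac g{2N}\operatorname{tr}\mathsf V\Big]+O(d^{-3/2}).$$
The matrix $P$ is doubly stochastic and has zero trace, so the bracket equals $\dot{\bar m}$. Also $\frac1N\operatorname{tr}(P\mathsf R)=\frac1d\int R\,d\nu_G$ and $\frac1N\operatorname{tr}\mathsf V=\frac1d\int V\,d\nu_G$. Comparing with (4) shows that $\bar m=\frac1d\int m\,d\nu_G$. Hence
$$Q_G=S+\frac1d\int\dot m\,d\nu_G+O(d^{-3/2}).\tag{15}$$

**Step 6: Identification.** Fix $G$ and $t$. Replace every agent by $n$ copies, and link two copies whenever their originals are linked. The new network is $nd$-regular, and it has the same measure $\nu$ and the same densities $\theta(H,\cdot)$ as $G$. Apply (14) and (15) to it and let $n\to\infty$. This gives $B_0(t,G)=0$ and $B_1(t,G)=\int\dot m\,d\nu_G$. With these values, (14) is the proposition. ∎

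### Proof of Lemma 4

We use the random embedding of a spanning tree of $H$ from Section V-B. Write $v=v(H)$, and let $\mathcal N(x)$ denote the set of neighbors of $x$.

*Comparison with $K_{d,d}$.* The density $\theta(H,K_{d,d})$ is $1$ if $H$ is bipartite and $0$ otherwise. The images of any path in the tree form a stationary random walk on $G$. So an edge of $H$ that closes a cycle of length $k$ with the tree lands on a link with probability $\kappa_k$.

We have $|\kappa_{k+2}-\kappa_k|\le\int(1-\lambda^2)\,d\nu_G=1-\kappa_4$. Thus $1-\kappa_k\le k\delta_B$ for even $k$, and $\kappa_k\le k\delta_B$ for odd $k$. If $H$ is bipartite, all these cycles are even, and a union bound gives $\theta(H,G)\ge1-v^3\delta_B$. Otherwise one of them is odd, and $\theta(H,G)\le v\delta_B$.

*Comparison with $K_{d+1}$.* Let $o$ be the image of the root, and let $\mathcal N[o]=\mathcal N(o)\cup\{o\}$. We couple the embedding into $G$, one tree edge at a time, with the embedding into the complete graph on $\mathcal N[o]$ that starts from $o$.

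Steps from $o$ can be made to agree. Steps from $x\in\mathcal N(o)$ can be made to agree except with probability $|\mathcal N(x)\setminus\mathcal N[o]|/d$, whose average over $o$ and $x$ is $\delta_K$. By symmetry, the embedding into the complete graph sends a given vertex to a given $x\in\mathcal N(o)$ with probability at most $1/d$. So each tree edge causes the first disagreement with probability at most $\delta_K$.

If the embeddings agree, an edge outside the tree is treated differently only when its ends land on two distinct unlinked members of $\mathcal N(o)$. On average there are $d^2\delta_K$ such ordered pairs. By symmetry, the embedding into the complete graph hits each of them with probability at most $1/(d(d-1))$. Each edge of $H$ thus contributes at most $2\delta_K$, and the total is at most $v^2\delta_K$.

*Lower bounds.* Let $G$ be connected. If some agent has nobody at distance two, then $G$ has $d+1$ agents and equals $K_{d+1}$. Otherwise at least one of the $d^2$ two-step walks from each agent ends at distance two, and so $\delta_K\ge d^{-2}$.

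Suppose that every three-step walk from some agent $o$ ends in $\mathcal N(o)$, and pick $x\in\mathcal N(o)$. Then $\mathcal N(y)=\mathcal N(o)$ for all $y\in\mathcal N(x)$. The sets $\mathcal N(x)$ and $\mathcal N(o)$ are therefore disjoint and completely joined, and $G=K_{d,d}$. Otherwise at least one three-step walk from each agent fails to end at a neighbor of that agent, and so $1-\kappa_4\ge d^{-3}$. ∎

### Proof of Theorem 4

Let $G^*$ be $K_{d,d}$ in the first case and $K_{d+1}$ in the second. By Theorems 2 and 3, it suffices to show that $w(G)<w(G^*)$ when $G$ is connected and not $d$-regular. Let $d_j$ be the degree of $j$, let $\omega_j=1-d_j/d$, and let $\omega>0$ be the average of the $\omega_j$.

Take $2d$ disjoint copies of $G$, which does not change $Q_G$ or $\omega$. For each agent $j$, add a $(d-d_j)$-regular graph on its $2d$ copies. The result is a $d$-regular network $G'$. We run (2) on the disjoint copies and on $G'$ with the same $(T_i)$, using primes for $G'$.

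Let $\Delta_j=\mathbb E|F(A_j)-F(A_j')|$, and let $z(t)$ be the average of $\mathbb E|A_j-A_j'|$ over all agents. Conditioning on one agent being permanent multiplies the mean of a nonnegative variable by at most $1/p$. So the first claim of Lemma 1 gives
$$\mathbb E|X_j-X_j'|=\mathbb E^{\{j\}}|F(A_j)-F(A_j')|\le\Delta_j/p .$$

If $d_j\ge pd/2$, then $j$ has at least $p^2d/4$ permanent neighbors in its copy of $G$, except with probability $e^{-d/C}$. For such $j$, (1) gives
$$\Delta_j\le C(1+t)^{-2}\,\mathbb E|A_j-A_j'|+e^{-d/C}.\tag{16}$$
For the other agents, $\Delta_j\le1\le2\omega_j$. Since $|\dot A_i-\dot A_i'|\le\omega_i+\sum_jP_{ij}|X_j-X_j'|$, we obtain
$$z(t)\le C\int_0^t\Big(\omega+e^{-d/C}+\frac{z(s)}{(1+s)^2}\Big)ds.$$
By Gronwall's inequality, $z(t)\le Ct(\omega+e^{-d/C})$.

Now consider the term $\sum_iP_{ij}\mathbb E^{\{i,j\}}F(A_j)$ of agent $j$ in (3), and recall that $F\ge p$. If $d_j\ge pd/2$, passing to $G'$ raises this term by at least $p\,\omega_j-\Delta_j/p^2$. If $d_j<pd/2$, the term rises from at most $p/2$ to at least $p$. Averaging and using (16),
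$$Q_{G'}(t)-Q_G(t)\ge\omega\Big(\frac p2-\frac{Ct}{(1+t)^2}\Big)-Ce^{-d/C}.\tag{17}$$

We use (17) for $t\le d^9$. For $t\ge d^9$, the term of an agent with $d_j=d$ is at most $\bar Q(t)$. The term of any other agent is at most $(1-1/d)F(t/d)$, which for large $d$ is at most $p\le\bar Q(t)$. So $Q_G\le\bar Q$ at these times, and (8) applies to $G'$. Altogether,
$$w(G')-w(G)\ge\omega\int_0^{d^9}e^{-rt}\Big(\frac p2-\frac{Ct}{(1+t)^2}\Big)dt-O(d^{-5}).$$

The integral is bounded below by a positive constant in both regimes. For small $r$, choose $t_1$ such that the expression in parentheses is positive after $t_1$ and has integral at least $2$ over $[0,t_1]$. The discounted integral is then at least $1$ when $r$ is small and $d^9\ge t_1$. For large $r$, it is at least $p(1-e^{-r})/(2r)-C/r^2>0$. Hence
$$w(G)\le w(G')-\varepsilon\omega+O(d^{-5}),$$
where $\varepsilon>0$ may depend on $r$ in the second case.

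If $G$ has at most $2d$ agents, then $\omega\ge1/(2d^2)$. For large $d$ it follows that $w(G)<w(G')\le w(G^*)$.

If $G$ has more than $2d$ agents, then no component of $G'$ is a copy of $G^*$. Lemma 4 and the proofs of Theorems 2 and 3 then give $w(G')\le w(G^*)-\varepsilon'd^{-4}$, where $\varepsilon'>0$ may again depend on $r$ in the second case. For large $d$ it follows that $w(G)<w(G^*)$. ∎
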